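# Fair Resource Allocation from a Ranking and Isolation Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the allocation of unit-size resources with different costs to $m$ tasks with different demands. The objective is to minimize the largest ratio of a task's allocation cost to its isolation cost, the least it would pay if it were alone. We ask how much an allocator must know about the costs. We show that the ranking of the resources and the $m$ isolation costs suffice for an $11$-approximation that meets every demand exactly, however many resources there are. We then determine the trade-off between information and fairness. For $11\le\rho\le m/10$, a deterministic $\rho$-approximation algorithm that knows the ranking needs $\Theta((m/\rho)\log\rho)$ queries, where a query reveals one resource cost or one isolation cost. The constant ratio relies on a property of isolation costs. If they are replaced by arbitrary known weights, the best deterministic worst-case ratio attainable from the ranking and the weights is $\Theta(\sqrt{\log D})$, where $D$ is the largest demand.**

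The question arises when resources are easy to compare but hard to price, as with machines ordered by energy efficiency or personnel ordered by pay grade.

***Keywords*—Resource allocation, Ordinal algorithm, Query complexity, Cardinality constraints**

## I. Introduction

Tasks that share a pool of resources cannot all have the cheapest ones. Mukherjee et al. [11] proposed to measure the burden on a task by the ratio of its cost to its *isolation cost*, and to minimize the largest such ratio. For unit-size resources they proved strong NP-hardness and gave a $2+O(\epsilon)$ approximation by LP rounding.

Their rounding step looks only at the order of the costs. The numerical costs are needed for the linear program that precedes it. This suggests asking whether they are needed at all. An operator may know which of two machines is cheaper, and may have quoted each client a stand-alone price, without having a price for every machine. Can such an operator be fair?

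The ranking alone is not enough. If one task has a far larger isolation cost than the others, it should absorb the expensive resources. If many tasks have similar isolation costs, those resources should be spread among them. The isolation costs tell these situations apart, but they depend only on the cheapest resources and give no upper bound on the cost of the rest. We show that they nevertheless suffice for a constant approximation.

### A. Problem Definition and System Model

There are $m$ tasks with integer demands $D_1\ge\dots\ge D_m\ge1$, and at least $N=\sum_jD_j$ unit-size resources with positive costs. Some optimal solution uses only the $N$ cheapest resources, so we discard the others and number the rest so that
$$c_1\ge c_2\ge\dots\ge c_N.$$
An *allocation* gives exactly $D_j$ resources to each task $j$, and $C_j$ denotes their total cost. The isolation cost $I_j$ is the total cost of the $D_j$ cheapest resources. The *fair allocation problem* is to minimize $\max_jC_j/I_j$. We write $\gamma^*$ for the optimum and call an allocation *$\rho$-approximate* if $C_j\le\rho\gamma^*I_j$ for all $j$.

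All algorithms in this paper are deterministic. They know the demands and the numbering of the resources, which we call the *ranking*. They learn about costs only through adaptive *queries*, each of which returns one $c_i$ or one $I_j$.

We also use a *weighted problem*. Here positive weights $B_1,\dots,B_m$ are given, costs may be zero, and the objective is $\max_jC_j/B_j$. An algorithm for it is *ordinal* if it uses only the demands, the weights and the ranking. The weights are *agreeable* if
$$B_1/D_1\ge B_2/D_2\ge\dots\ge B_m/D_m,$$
which implies $B_1\ge\dots\ge B_m$. Isolation costs are agreeable, because the average cost of the $k$ cheapest resources is non-decreasing in $k$.

We put $S_j=D_1+\dots+D_j$ and $S_0=0$. The resources $S_{j-1}+1,\dots,S_j$ form *block $j$*.

### B. Related Work

The weighted problem is makespan minimization on related machines in which machine $j$ has speed $B_j$ and accepts at most $D_j$ jobs. For identical speeds and known job sizes, Chen et al. [4] give an efficient approximation scheme.

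Ordinal scheduling was studied by Liu, Sidney and van Vliet [10], who obtained ratio $5/3$ on identical machines without cardinality constraints. Tan and He [13] treated two related machines. The closest earlier result is that of Epstein et al. [6], who obtain ordinal ratio $81/41$ for identical machines with a common cardinality bound. In our terms this is the case of equal demands, where their ratio is better than ours. We know of no earlier constant ordinal ratio when both the speeds and the cardinality bounds vary.

Related machines also underlie the weighted maximin share for chores. Wang, Li and Lu [14] gave a logarithmic approximation, and constant approximations followed [9], [12]. These papers do not restrict how many chores an agent receives. Our Observation 2 is a version, with demands, of a bound from [14].

Amanatidis et al. [1] studied trade-offs between value queries and approximation in voting. We borrow their device of locating thresholds by binary search along a ranking. Our allocation scheme uses the apportionment methods of Jefferson and Adams [2]. Spreading work over only part of the eligible machines is familiar from hierarchical load balancing [3], where eligibility is limited on one side. Here it is limited on both. Section VI uses a variant of Lewis weights [8], constructed by the contraction argument of Cohen and Peng [5]. The square root that appears there has a counterpart in oblivious routing [7].

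### C. Our Contributions

1) We show that a $\rho$-approximation for the fair allocation problem requires $\Omega((m/\rho)\log\rho)$ queries when $2\le\rho\le m/10$ (Theorem 1).

2) We give an ordinal $11$-approximation for agreeable weights (Theorem 6). Hence the ranking and the isolation costs suffice for an $11$-approximate fair allocation (Theorem 7).

3) We show that $O((m/\rho)\log\rho)$ isolation costs suffice for a $\rho$-approximation when $11\le\rho\le m$ (Theorem 10). This matches the lower bound for $11\le\rho\le m/10$.

4) For arbitrary weights and largest demand $D\ge 2$, we show that the best worst-case ordinal ratio is $\Theta(\sqrt{\log D})$ (Theorems 11 and 13). The lower bound holds even when a task with larger demand always has larger weight.

### D. Organization of the Paper

Section II proves the lower bound on queries. Section III describes an allocation scheme, and Section IV derives the constant approximation from it. Section V reduces the number of queries. Section VI treats arbitrary weights, and Section VII concludes.

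## II. Lower Bound on the Number of Queries

We hide many sharp drops in the sequence of isolation costs and show that each one must be located exactly.

*Theorem 1:* Let $2\le\rho\le m/10$ and $r=\lceil4\rho\rceil$. Every deterministic $\rho$-approximation algorithm for the fair allocation problem with $m$ tasks makes at least
$$\Big\lfloor\frac{m-2}{2r}\Big\rfloor\lfloor\log_2r\rfloor=\Omega\Big(\frac m\rho\log\rho\Big)$$
queries on some instance.

*Proof:* Let $G=\lfloor(m-2)/(2r)\rfloor$. Since $2r+2\le8\rho+4\le m$, we have $G\ge1$. Put
$$D_j=2m+1-j,\quad M=5m^2,\quad P_j=M^{m+1-j},\quad\Gamma=4mP_1.$$
Divide the first $2rG$ tasks into $G$ groups of $2r$ consecutive tasks. We define one instance for each vector $s\in\{1,\dots,r\}^G$. The first $s_g$ tasks of group $g$ are *high* and the others are *low*. Tasks outside the groups, including $m-1$ and $m$, are high. When a group is under discussion, $e$ denotes its last task and $f\ge r$ its number of low tasks.

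**Isolation costs.** We want $I_j=P_j$ for a high task and $I_j=(e-j+1)P_e$ for a low task. Note that $I_j\le P_j$ in both cases. Let the $2m$ cheapest resources, starting from the cheapest, consist of $m+1$ resources of cost $I_m/(m+1)$ followed by resources of cost $\delta_j=I_j-I_{j+1}$ for $j=m-1,\dots,1$.

This list is non-decreasing. If $j$ is high or last in its group, then $\delta_j\ge P_j-P_{j+1}\ge I_{j+1}$, which bounds all earlier entries. Otherwise $\delta_j=P_e\ge\delta_{j+1}$. The first $D_j$ entries sum to $I_j$, as required.

**Remaining costs.** Blocks $m-1$ and $m$ contain these $2m$ resources and three more, which get cost $P_1$. For $j\le m-2$, the resources of block $j$ cost $\Gamma P_j/(2m)$ if $j$ is high and $\Gamma P_e/(2m)$ if $j$ is low, with one exception. In each group, the block of the first low task begins with $f$ *heavy* resources, of costs
$$f\,\Gamma P_e,\ (f-1)\Gamma P_e,\ \dots,\ \Gamma P_e.$$
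Since $M/(2m)\ge f$ and $\Gamma/(2m)\ge P_1$, all costs are non-increasing along the ranking.

**The optimum is at most $2\Gamma$.** Give each high task its own block. This costs at most $\Gamma I_j$: for $j\le m-2$ because $D_j\le2m$, and for the last two tasks because their blocks together cost $4P_1\le\Gamma$. The low tasks of a group pool their blocks. Task $j$ takes the heavy resource of cost $\Gamma I_j$ and $D_j-1$ non-heavy resources, which together cost at most $\Gamma P_e\le\Gamma I_j$.

**No allocation serves two neighbouring instances.** A $\rho$-approximate allocation has $C_l\le2m\Gamma I_l$ for all $l$. Let $j$ be the last high task of a group. Every resource in blocks $1,\dots,j$ costs at least
$$\Gamma P_j/(2m)>2m\Gamma P_{j+1}\ge2m\Gamma I_l\qquad(l>j).$$
So tasks $1,\dots,j$ together receive exactly blocks $1,\dots,j$.

Suppose one allocation is $\rho$-approximate both for $s$ and for the vector obtained by increasing $s_g$ by one. Let $j$ be the last high task of group $g$ under $s$. By the previous paragraph, applied to both instances, task $j+1$ receives exactly block $j+1$. Under $s$ this block contains all heavy resources of the group, so
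$$\frac{C_{j+1}}{I_{j+1}}\ge\frac{\Gamma P_ef(f+1)/2}{fP_e}>\frac{\Gamma r}{2}\ge2\rho\Gamma\ge\rho\gamma^*.$$
This is a contradiction.

**The adversary.** Each $I_j$, each $\delta_j$ and each cost in a block $j\le m-2$ is either independent of $s$, or determined by whether a single $s_g$ is less than, equal to, or greater than a fixed integer. For $\delta_e$, note that $e$ is always low and $e+1$ is always high. The other costs are independent of $s$.

The adversary keeps an interval of candidates for each $s_g$. While the interval has $n\ge2$ elements, it answers a query so as to keep the larger side of the comparison, which has at least $\lfloor n/2\rfloor$ elements. After fewer than $G\lfloor\log_2r\rfloor$ queries, some interval still contains two consecutive values. The algorithm then returns the same allocation on two neighbouring instances and fails on one of them. ∎

## III. Cost Bounds and an Allocation Scheme

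This section concerns the weighted problem with arbitrary weights. An ordinal algorithm is unaffected by scaling the costs, and the case of optimum zero is trivial. In the analysis we therefore assume that the optimum is $1$, and we fix an optimal allocation. Let $\nu_l(y)$ be the number of resources of cost greater than $y$ that it gives to task $l$. Then
$$\int_0^\infty\nu_l(y)\,dy\le B_l,\qquad\nu_l(y)=0\ \text{ for }y\ge B_l.\tag{1}$$

Consider the $N$ *quotients* $B_j/k$ with $1\le k\le D_j$, and sort them as $h_1\ge\dots\ge h_N$. They can be computed without knowing any cost.

*Observation 2:* $c_t\le h_t$ for all $t$.

*Proof:* In the optimal allocation, the $k$-th most expensive resource of task $j$ costs at most $B_j/k$. This matches each resource to a distinct quotient that is at least its cost. Sorting both lists preserves the inequalities. ∎

Jefferson's method would give resource $t$ to the owner of the $t$-th quotient, which yields $C_j\le(1+\ln D_j)B_j$. Our scheme is designed to avoid this harmonic sum.

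The scheme has parameters $\alpha,\theta\ge1$ and *levels* $H_t$ with $h_t\le H_t\le\theta h_t$. At step $t$, the *safe* tasks and the *window* are
$$Z_t=\{j:H_t\le\alpha B_j/D_j\},\qquad W_t=\{j\notin Z_t:H_t\le\theta B_j\}.$$
A safe task can afford to meet its whole demand at the current level. A task in the window can afford at least one resource. Put
$$\mu_t=\sum_{j\in W_t}B_j,\qquad k_t=t-\sum_{j\in Z_t}D_j.$$
Whenever $W_t\neq\emptyset$, we require *shares* $x_j(t)\ge0$ that vanish outside $W_t$, sum to one, and satisfy
$$x_j(t)\,\mu_t/h_t\le\alpha B_j/H_t.\tag{2}$$
Sections IV and VI choose the shares in different ways.

**Algorithm 1: Allocation scheme.**

```
1  Set n_j ← 0 for every task j.
2  for t = 1, ..., N do
3      if some j in Z_t has n_j < D_j then
4          choose such a task j                  (filling step)
5      else
6          among tasks with x_j(t) > 0, choose j
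           minimizing n_j / x_j(t)               (sharing step)
7      Give resource t to j and set n_j ← n_j + 1.
```

*Lemma 3:* Under (2), Algorithm 1 is well defined and gives exactly $D_j$ resources to each task $j$. At every sharing step $t$,
$$1\le k_t\le\mu_t/h_t,\tag{3}$$
and the chosen task has $n_j<x_j(t)k_t$ just before the step.

*Proof:* We show by induction that no task exceeds its demand. A filling step preserves this. At a sharing step all safe tasks are full, so the other tasks hold exactly $k_t-1\ge0$ resources.

At least $t$ quotients are at least $h_t$. A safe task owns at most $D_j$ of them, and a task in the window owns at most $B_j/h_t$. Any other task has $B_j<H_t/\theta\le h_t$ and owns none. This proves (3), and in particular $W_t\ne\emptyset$.

Since the shares sum to one, the chosen task has $n_j/x_j(t)\le k_t-1$. By (3), (2) and $j\notin Z_t$,
$$n_j<x_j(t)k_t\le\alpha B_j/H_t<D_j.$$
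This completes the induction. After $N$ steps every task is full. ∎

For $y\ge0$, define
$$\Phi_j(y)=\max\{x_j(t)k_t:\ t\text{ is a sharing step},\ c_t>y\}.$$
Here and below, the maximum of an empty set is zero.

*Lemma 4:* Under (2), every task $j$ satisfies
$$C_j\le(\alpha+\theta)B_j+\int_0^\infty\Phi_j(y)\,dy.\tag{4}$$
Moreover, whenever $c_t>y$,
$$k_t\le\sum_{l\notin Z_t}\nu_l(y).\tag{5}$$

*Proof:* By Observation 2, a resource that $j$ receives in a filling step costs at most $\alpha B_j/D_j$. Together these cost at most $\alpha B_j$. The first resource that $j$ receives in a sharing step costs at most $\theta B_j$.

Suppose that $q\ge1$ of the remaining resources of $j$ cost more than $y$, and let $t$ be the last of them. Just before step $t$, task $j$ holds the other $q-1$ as well as its first shared resource. Lemma 3 gives $q<x_j(t)k_t\le\Phi_j(y)$. Integrating over $y$ proves (4).

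If $c_t>y$, then all of the resources $1,\dots,t$ cost more than $y$. The optimal allocation gives at most $\sum_{l\in Z_t}D_l$ of them to safe tasks. This proves (5). ∎

## IV. The Middle-Half Algorithm

We now assume that the weights are agreeable. The window is then an interval of tasks, and both of its ends move in the same direction. We use only its middle half. The reason is that if no interval of a family lies strictly inside another, then those containing a given point in their middle halves have comparable lengths.

### A. Description of the Algorithm

Take $\alpha=2$, $\theta=1$ and $H_t=h_t$. By agreeability there are non-decreasing sequences $a_t$ and $b_t$ with
$$Z_t=\{1,\dots,a_t\},\qquad\{j:B_j\ge h_t\}=\{1,\dots,b_t\}.$$
Let $X_j=B_1+\dots+B_j$ and $X_0=0$. Represent task $j$ by the interval $J_j=[X_{j-1},X_j]$. A nonempty window corresponds to the interval $[X_{a_t},X_{b_t}]$, of length $\mu_t$. Define
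$$K_t=\Big[X_{a_t}+\frac{\mu_t}4,\ X_{b_t}-\frac{\mu_t}4\Big],\qquad x_j(t)=\frac{2\,|J_j\cap K_t|}{\mu_t},$$
where $|\cdot|$ denotes length. These shares vanish outside $W_t$ and sum to one. They satisfy (2) because $x_j(t)\mu_t\le2B_j$. The *middle-half algorithm* is Algorithm 1 with these choices.

### B. Cost Incurred by a Task

We bound the cost of a task one point of its interval at a time. For a real number $z$, let $\mathcal T_z$ be the set of sharing steps $t$ with $z\in K_t$, and put
$$\phi_z(y)=\max\{2k_t/\mu_t:\ t\in\mathcal T_z,\ c_t>y\}.$$
Since $x_j(t)k_t=\int_{J_j\cap K_t}(2k_t/\mu_t)\,dz$, we have
$$\Phi_j(y)\le\int_{J_j}\phi_z(y)\,dz.\tag{6}$$

*Lemma 5:* For every $z$, $\ \int_0^\infty\phi_z(y)\,dy\le8$.

*Proof:* Assume that $\mathcal T_z$ is nonempty, and let $t_1$ and $t_2$ be its first and last steps. For $t\in\mathcal T_z$ put $p_t=z-X_{a_t}$ and $q_t=X_{b_t}-z$, so that $p_t+q_t=\mu_t$. The sequence $p_t$ is non-increasing and $q_t$ is non-decreasing. Since $z\in K_t$, we have $p_t\le3q_t$ and $q_t\le3p_t$.

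Let $Q=\{l:a_{t_1}<l\le b_{t_2}\}$ and $U=\sum_{l\in Q}B_l$. For every $t\in\mathcal T_z$,
$$U=p_{t_1}+q_{t_2}\le3q_{t_1}+3p_{t_2}\le3q_t+3p_t=3\mu_t.\tag{7}$$

First let $y<h_{t_2}$. By (3), every $t\in\mathcal T_z$ has $2k_t/\mu_t\le2/h_t\le2/h_{t_2}$. So this range of $y$ contributes at most $2$ to the integral.

Now let $y\ge h_{t_2}$, and let $t\in\mathcal T_z$ have $c_t>y$. Tasks $l\le a_{t_1}$ belong to $Z_t$. Tasks $l>b_{t_2}$ have $B_l<y$, and hence $\nu_l(y)=0$. So (5) gives $k_t\le\sum_{l\in Q}\nu_l(y)$, and (7) gives
$$\phi_z(y)\le\frac6U\sum_{l\in Q}\nu_l(y).$$
By (1), this range contributes at most $6$. ∎

### C. Approximation Ratio

*Theorem 6:* For agreeable weights, the middle-half algorithm is an ordinal $11$-approximation algorithm for the weighted problem. It uses $O(Nm)$ arithmetic operations.

*Proof:* Lemma 3 shows that the output is an allocation. By (6) and Lemma 5, $\int_0^\infty\Phi_j(y)\,dy\le8B_j$. So (4) gives $C_j\le3B_j+8B_j$ when the optimum is $1$. The quotients can be generated in order by merging $m$ sorted lists, and each step takes $O(m)$ operations. ∎

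*Theorem 7:* For unit-size resources, an $11$-approximate fair allocation can be computed in polynomial time from the demands, the ranking and the isolation costs.

*Proof:* Apply Theorem 6 with $B_j=I_j$. ∎

The same allocation is thus $11$-approximate for every cost vector with the given ranking and isolation costs. Theorem 6 also gives ordinal ratio $11$ for related machines with a common cardinality bound: number the machines by non-increasing speed and pad the instance with jobs of size zero.

## V. Matching the Lower Bound

We return to the fair allocation problem and show that a larger ratio can be obtained from few isolation costs. Let $T_j=\sum_{l\ge j}I_l$ and $T_{m+1}=0$. The first lemma lets us cut the instance wherever the later tasks have small total isolation cost.

*Lemma 8:* Let $0\le a<b\le m$ and suppose that $T_{b+1}\le\kappa I_b$. Then blocks $a+1,\dots,b$ can be allocated to tasks $a+1,\dots,b$ so that $C_j\le(1+\kappa)\gamma^*I_j$ for each of these tasks.

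*Proof:* Fix an optimal allocation. Let $E$ consist of the first $S_b-S_a$ resources, in the ranking, among those held by tasks $a+1,\dots,m$. The $i$-th member of $E$ has index at most $S_a+i$.

Allocate $E$ to tasks $a+1,\dots,b$ as follows. Each task keeps the members of $E$ that it already holds, and the other members fill the remaining places arbitrarily. Those other members were held by tasks after $b$, so together they cost at most $\gamma^*T_{b+1}\le\kappa\gamma^*I_j$ for every $j\le b$. Finally, replace the $i$-th member of $E$ by resource $S_a+i$. This increases no cost. ∎

In particular, giving block $j$ to task $j$ for every $j$ is $m$-approximate and needs no queries.

*Lemma 9:* Let $1\le r\le m$ be an integer. With $O((m/r)\log(r+1))$ queries for isolation costs, we can mark some tasks as *steep* and find estimates $\hat I_j$ for the others, such that

- $T_j\le2rI_j$ for every steep task, and
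- $I_j/2\le\hat I_j\le I_j$ for every other task.

*Proof:* Divide the tasks into $G=\lceil m/r\rceil$ groups of at most $r$ consecutive tasks. Query $\beta_0=I_1$ and the isolation cost $\beta_g$ of the last task of each group $g$. Tasks in group $g$ have $\beta_g\le I_j\le\beta_{g-1}$. For $0\le g\le G$ put $\tau_g=\beta_g+\dots+\beta_G$.

Call a task $j$ in group $g$ steep if $I_j>\tau_g$. The later groups have total isolation cost at most $r\tau_g$. So a steep task has $T_j\le rI_j+r\tau_g\le2rI_j$.

Every other task of group $g$ has $\beta_g\le I_j\le\sigma_g\beta_g$, where
$$\sigma_g=\min(\beta_{g-1},\tau_g)/\beta_g\ge1.$$
Within group $g$, use binary search to locate the threshold $\tau_g$ and the thresholds $2^i\beta_g$ for $1\le i\le\log_2\sigma_g$. This identifies the steep tasks. For each other task it also identifies the largest number $2^i\beta_g\le I_j$ with $i\ge0$, which we take as $\hat I_j$.

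It remains to count the searches. From $\min(p,q)\le2pq/(p+q)$ and $\tau_{g-1}=\beta_{g-1}+\tau_g$, we get
$$\sigma_g\le2\,\frac{\tau_g/\beta_g}{\tau_{g-1}/\beta_{g-1}}.$$
The product telescopes. Since $\tau_G=\beta_G$ and $\tau_0\ge\beta_0$, it follows that $\prod_g\sigma_g\le2^G$. There are therefore at most $\sum_g(1+\log_2\sigma_g)\le2G$ searches, each using at most $\lceil\log_2(r+1)\rceil$ queries. ∎

*Theorem 10:* For $11\le\rho\le m$, there is a deterministic polynomial-time $\rho$-approximation algorithm for the fair allocation problem that queries $O((m/\rho)\log\rho)$ isolation costs and nothing else. For $11\le\rho\le m/10$, this number of queries is optimal up to a constant factor.

*Proof:* If $\rho<66$, query all isolation costs and use Theorem 7. Otherwise apply Lemma 9 with $r=\lfloor\rho/66\rfloor$.

Partition the tasks into *runs*. Each steep task forms a run by itself, and each maximal sequence of consecutive non-steep tasks forms a run. If a run ends at $b$, then $b=m$, or $b$ is steep, or $b+1$ is steep. In each case $T_{b+1}\le2rI_b$. So Lemma 8 applies to every run with $\kappa=2r$.

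Give each run its own blocks. A steep task then pays at most $(2r+1)\gamma^*I_j$. In any other run, ending at $b$, define
$$B_j=D_j\max_{j\le l\le b}\hat I_l/D_l.$$
These weights are agreeable. They satisfy $I_j/2\le B_j\le I_j$, because $\hat I_l/D_l\le I_l/D_l\le I_j/D_j$ for $l\ge j$. By Lemma 8, the weighted problem on the run has optimum at most $2(2r+1)\gamma^*$. Applying Theorem 6 to it gives
$$C_j\le22(2r+1)\gamma^*I_j\le66r\gamma^*I_j\le\rho\gamma^*I_j.$$
Optimality follows from Theorem 1. ∎

## VI. Arbitrary Weights

An operator might prefer another benchmark, such as a budget for each task. We show that no constant ordinal ratio is possible in that generality, and we find the correct order of growth.

### A. Lower Bound

*Theorem 11:* For every $D\ge2$ there are demands, the largest equal to $D$, and weights for which every deterministic ordinal algorithm has ratio at least $\frac12\sqrt{\ln D}$. In this instance, a task with larger demand always has larger weight.

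*Proof:* Let $\kappa=(\sum_{t=1}^D1/t)^{1/2}$. There is one large task with demand $D$ and weight $1$. For $j=1,\dots,D$ there is a small task with demand $1$ and weight $1/(\kappa j)$. Suppose that one allocation has ratio at most $\rho$ for all non-increasing cost vectors.

Fix $t\le D$. Let the first $t$ resources cost $1/t$ and the others cost zero. The optimum is at most $1$, since the large task can take all $t$. So small task $j$ can hold one of them only if $j\le\rho t/\kappa$. Hence, for every $t\le D$, the large task holds at least $(1-\rho/\kappa)t$ of the first $t$ resources.

Now let $c_t=1/(\kappa t)$ for $t\le D$ and $c_t=0$ afterwards. The optimum is again at most $1$, since small task $t$ can take resource $t$. By summation by parts, the large task pays at least
$$\sum_{t=1}^D(c_t-c_{t+1})\Big(1-\frac\rho\kappa\Big)t=\Big(1-\frac\rho\kappa\Big)\sum_{t=1}^Dc_t=\kappa-\rho.$$
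Thus $\rho\ge\kappa/2\ge\frac12\sqrt{\ln D}$. ∎

### B. A Matching Algorithm

Let $L=\max\{4,\lceil\log_2D_1\rceil\}$ and $R=\sqrt L\ge2$. We use Algorithm 1 with $\alpha=2R$ and $\theta=R$, and we let $H_t$ be the smallest integer power of two that is at least $h_t$. The window now depends only on the level $H$. We write it as
$$W(H)=\{j:2RB_j/D_j<H\le RB_j\},$$
and we write $\mu(H)$ for its total weight.

Divide the powers of two into *bands* of $L$ consecutive powers. A task belongs to the windows of at most $L$ levels, and these levels are consecutive. They therefore lie in at most two bands.

The shares are chosen separately for each band. Fix a band. Let $\mathcal H$ be the set of its levels with nonempty windows, and let $Q$ be the union of these windows. For $j\in Q$ put $\mathcal H_j=\{H\in\mathcal H:j\in W(H)\}$.

*Lemma 12:* There are positive numbers $v_j$, $j\in Q$, such that, with $V_H=\sum_{l\in W(H)}v_l$,
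$$v_j^2\sum_{H\in\mathcal H_j}\frac1{V_H}=B_j^2\qquad(j\in Q).\tag{8}$$
They satisfy
$$\sum_{l\in Q}\frac{B_l^2}{v_l}\le L,\qquad\mu(H)\le R\sqrt{V_H}\quad(H\in\mathcal H).\tag{9}$$

*Proof:* Consider the map on positive vectors $v$ whose $j$-th coordinate is $B_j(\sum_{H\in\mathcal H_j}1/V_H)^{-1/2}$. It is monotone and homogeneous of degree $1/2$. Hence it contracts the complete metric $\max_j|\ln(v_j/v'_j)|$ by a factor of $1/2$. Its fixed point satisfies (8).

By (8),
$$\sum_{l\in Q}\frac{B_l^2}{v_l}=\sum_{l\in Q}\sum_{H\in\mathcal H_l}\frac{v_l}{V_H}=|\mathcal H|\le L.$$
The Cauchy–Schwarz inequality then gives $\mu(H)^2\le V_H\sum_{l\in Q}B_l^2/v_l\le LV_H$. ∎

*Theorem 13:* For arbitrary positive weights, there is an ordinal algorithm with ratio at most $9\sqrt{\max\{4,\lceil\log_2D_1\rceil\}}$.

*Proof:* At level $H$, give task $j\in W(H)$ the share $x_{jH}=v_j/V_H$, using the numbers from the band of $H$. By (9) and (8),
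$$x_{jH}\,\mu(H)\le R\,v_j/\sqrt{V_H}\le RB_j.\tag{10}$$
Since $H_t<2h_t$, condition (2) holds.

Fix a band and a task $j\in Q$. Consider a sharing step $t$ at a level $H\in\mathcal H_j$, with $c_t>y$. If $y<H/R$, then (3) gives $k_t\le2\mu(H)/H$. If $y\ge H/R$, every task outside $Z_t\cup W_t$ has $B_l<y$, so (1) and (5) give $k_t\le\sum_{l\in W(H)}\nu_l(y)$.

Put $\xi_l=\max\{x_{jH}:H\in\mathcal H_j\cap\mathcal H_l\}$. In both cases $x_j(t)k_t$ is at most
$$\Psi(y)=\sum_{H\in\mathcal H_j:\ y<H/R}\frac{2x_{jH}\,\mu(H)}H+\sum_{l\in Q}\xi_l\,\nu_l(y).$$
By (1),
$$\int_0^\infty\Psi(y)\,dy\le\frac2R\sum_{H\in\mathcal H_j}x_{jH}\,\mu(H)+\sum_{l\in Q}\xi_lB_l.$$

For the first sum, we use the first inequality of (10), Cauchy–Schwarz and (8):
$$\sum_{H\in\mathcal H_j}x_{jH}\,\mu(H)\le R\sum_{H\in\mathcal H_j}\frac{v_j}{\sqrt{V_H}}\le R\sqrt L\,B_j=R^2B_j.$$
For the second sum, note that
$$\sum_{l\in Q}v_l\xi_l^2\le\sum_{H\in\mathcal H_j}\sum_{l\in W(H)}v_l\,x_{jH}^2=\sum_{H\in\mathcal H_j}\frac{v_j^2}{V_H}=B_j^2.$$
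Cauchy–Schwarz and (9) now give $\sum_{l\in Q}\xi_lB_l\le RB_j$. So the integral of $\Psi$ is at most $3RB_j$.

Task $j$ has positive shares in at most two bands, and $\Phi_j$ is at most the sum of the corresponding functions $\Psi$. By (4), $C_j\le3RB_j+6RB_j=9RB_j$. ∎

## VII. Concluding Remarks

For unit-size resources, a ranking and one isolation cost per task are enough to approximate the fairest allocation within a constant factor. For $11\le\rho\le m/10$, a deterministic algorithm needs $\Theta((m/\rho)\log\rho)$ queries to achieve ratio $\rho$. The property of isolation costs that makes this possible is that a larger demand has at least as large an isolation cost per unit. For arbitrary weights, the best ordinal ratio grows as the square root of the logarithm of the largest demand.

We have not determined the best constant in Theorem 7. It also remains to find the query complexity for ratios below that constant, and to decide whether randomization reduces the number of queries.
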